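# Bayesian adaptation by random polygons and splines: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet polygon priors are known to adapt to Hölder regularity $\beta\le2$ at the $L^1$-rate $(n/\log n)^{-\beta/(2\beta+1)}$ when the sampling density has an integrable reciprocal and satisfies boundary conditions. For the same priors, and for Dirichlet B-spline priors of any order, we obtain a contraction rate at every Hölder density, with arbitrary zeros and boundary behavior. We deduce a necessary and sufficient condition for the above rate to hold. For polygons and $\beta=2$, we also find the limiting constant.

## 1. Introduction

A simple way to let the data choose the resolution of a density estimator is to put a prior on the number $k$ of bins and a Dirichlet prior on the $k$ bin weights. Joining the heights of the resulting histogram gives the polygonally smoothed prior of Scricciolo (2007). Theorem 1 of Scricciolo (2015) states that its posterior contracts in $L^1$ at the rate

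$$\delta_n:=(n/\log n)^{-\beta/(2\beta+1)}$$

around a density $f_0$ on $[0,1]$ of Hölder regularity $\beta\in(0,2]$. The theorem requires that $1/f_0$ be integrable, that $f_0'$ vanish at the endpoints in a prescribed way when $\beta>1$, and that the prior weight of $k$ lie between two bounds of the form $e^{-ck\log k}$. For a class of three times differentiable densities, Proposition 3 of that article gives the lower bound $n^{-3/7}$, which is a power of $n$ away from the upper bound $(n/\log n)^{-2/5}$.

Related work has followed three directions.

- (a) *Higher regularity.* Shen and Ghosal (2015) treat B-spline and other random series priors. Randrianarisoa (2022) obtains the rate $\delta_n$ for all $\beta>0$ with ensembles of Pólya trees.
- (b) *Sharper rates from other priors.* Gao and Zhou (2016) remove the logarithm with a block prior on the log-density. Naulet (2022) obtains the minimax sup-norm rate for $\beta>1/2$ with a spike-and-slab prior.
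- (c) *The posterior of the dimension.* Rousseau and Szabó (2020) show, under general conditions, that a sieve posterior selects those $k$ for which the squared approximation error balances $k\log n/n$. They also bound its spread from below. Their work, which includes random histograms, is the closest to ours.

In the Hölder and Sobolev density estimation results just cited, $f_0$ is bounded away from zero. They do not identify the densities at which a given prior attains the rate $\delta_n$. We answer this question for polygon and B-spline priors.

Let $D_k$ be the Kullback–Leibler divergence from $f_0$ to the $k$th model. The prior mass and testing method of Ghosal, Ghosh and van der Vaart (2000) leads to the Hellinger rate $\epsilon_n$, where

$$\epsilon_n^2:=\min_{k\ge1}\Big\{D_k+\frac{k\log n}{n}\Big\}.\tag{1}$$

Our main theorem gives, at every Hölder density, the $L^1$-rate

$$\delta_n+\frac{\epsilon_n}{\sqrt{\log n}},$$

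together with a converse for the second term. It follows that the rate $\delta_n$ holds if and only if $\min_{j\le k}D_j=O(k^{-2\beta}(\log k)^{2\beta+1})$. The gain of $\sqrt{\log n}$ cannot be obtained by bounding the $L^1$-distance by the Hellinger distance, since there are smooth densities at which the latter is of exact order $\epsilon_n\gg\delta_n$. When the weights come from a Dirichlet process, no upper bound on the prior of $k$ is needed.

The proof moves the spline coefficients towards those of an approximation to $f_0$, by a fraction proportional to the local height of $f_0$. This increases the likelihood whenever the $L^1$-error is large, and changes the prior measure by a factor of only $e^{O(k)}$. Comparisons of posterior masses through a map of the parameter space appear in Hoffmann, Rousseau and Schmidt-Hieber (2015). The particular map, which leaves alone the regions where the model fits badly, is the new ingredient. We also use a well-known inequality for Kullback–Leibler projections on convex models, see Kleijn and van der Vaart (2006), and the Bernoulli polynomial form of the spline approximation error, see Barrow and Smith (1978).

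Section 2 contains the results and examples, and Section 3 some remarks. Proofs are in the appendices.

## 2. Bayesian adaptation by spline mixtures

Let $X^{(n)}=(X_1,\dots,X_n)$ be i.i.d. from $P_0$, with density $f_0$ on $[0,1]$, and let $\mathbb E_0^n$ denote expectation. We write $C^\beta$ for the densities whose derivative of order $\lfloor\beta\rfloor$, the largest integer strictly below $\beta$, is Hölder continuous with exponent $\beta-\lfloor\beta\rfloor$. The class $H(\beta,L)$ consists of those for which the Hölder constant plus the sup-norm is at most $L$. For non-negative functions, $h(p,q):=\|\sqrt p-\sqrt q\|_2$.

Let $A_{1,k},\dots,A_{k,k}$ be the regular partition of $[0,1]$. We consider two systems of functions $\phi_1,\dots,\phi_d$.

- *Polygons*, of order $r=2$. Here $d=k$ and the nodes are $x_j=(j-1/2)/k$. The function $\phi_j$ equals $1$ at $x_j$ and $0$ at the other nodes. It is linear between nodes and constant on $[0,x_1]$ and $[x_k,1]$.
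- *B-splines* of a fixed order $r\ge1$, with simple knots at $1/k,\dots,(k-1)/k$ and $r$-fold knots at $0$ and $1$. Here $d=k+r-1$. The case $r=1$ gives histograms.

Let $\mathscr F_k$ be the set of mixtures $\sum_jw_j\phi_j/\|\phi_j\|_1$. Let $\Pi_k$ be the law of this mixture when $\mathbf w\sim\mathrm{Dir}(\alpha_{1,k},\dots,\alpha_{d,k})$. The prior is $\Pi=\sum_k\rho(k)\Pi_k$, regarded as a law for the pair $(k,f)$. The Bayes' estimator $\hat f_n$ is the posterior mean of $f$.

**Condition (C).** There are $B_1,B_2>0$ such that, for all $j$ and $k$,

$$B_1/k\le\alpha_{j,k}\le B_2,\qquad \rho(k)\ge B_1e^{-B_2k\log k}.$$

Moreover, at least one of the following holds:

- (C1) $\sum_j\alpha_{j,k}\le B_2$ for all $k$;
- (C2) $\rho(k)\le B_2e^{-B_1k\log k}$ for all $k$.

In Theorem 1 of Scricciolo (2015), $\alpha_{j,k}=\alpha(A_{j,k})$ for a finite measure $\alpha$ with a continuous positive density, and both (C1) and (C2) hold. For such parameters, Condition (C) also allows geometric or polynomially decaying $\rho$.

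**Definition 1.** The posterior *contracts at rate $t_n$* if $\mathbb E_0^n[\Pi(\|f-f_0\|_1>Mt_n\mid X^{(n)})]\to0$ for some constant $M$. A statement about $(k,f)$ holds *a posteriori* if the expected posterior probability that it fails is $O(n^{-s})$ for every $s>0$.

Put $D_k:=\min_{f\in\mathscr F_k}\int f_0\log(f_0/f)$, and define $\epsilon_n$ by (1). In Theorem 1(i) and Propositions 1 and 2, all constants and probability bounds are uniform over the stated class, so that $f_0$ may vary with $n$.

**Theorem 1.** *Let $\Pi$ be a polygon or B-spline prior of order $r$ satisfying (C). Let $f_0\in H(\beta,L)$, with $0<\beta\le r$.*

*(i) Put $u_n:=\delta_n+\epsilon_n/\sqrt{\log n}$. There is $M$, depending only on $\beta$, $L$ and the prior, such that*

$$\|f-f_0\|_1\le Mu_n\quad\text{a posteriori}.$$

*Hence $\mathbb E_0^n[\|\hat f_n-f_0\|_1^2]=O(u_n^2)$.*

*(ii) If the posterior contracts at a rate $t_n=n^{-\sigma}(\log n)^{\sigma'}$, with $0<\sigma<1/2$ and $\sigma'\in\mathbb R$, then $\epsilon_n/\sqrt{\log n}=O(t_n)$.*

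*(iii) The posterior contracts at rate $\delta_n$ if and only if*

$$\min_{j\le k}D_j=O\big(k^{-2\beta}(\log k)^{2\beta+1}\big),\qquad k\to\infty.\tag{2}$$

The next two propositions explain the second term of $u_n$. The first locates the dimension, and the second shows that a large dimension forces a large $L^1$-error. They are counterparts, without positivity assumptions, of results of Rousseau and Szabó (2020).

**Proposition 1.** *Assume (C) and $\|f_0\|_\infty\le L$. Let $\eta_n\ge\epsilon_n$ satisfy $n^{c_0}\le n\eta_n^2\le n^{1-c_0}$ for some $c_0>0$ and all large $n$. Then, for a constant $M$,*

$$\frac{k\log n}{n}+D_k+h^2(f,f_0)\le M\eta_n^2\quad\text{a posteriori}.$$

**Proposition 2.** *Under the assumptions of Theorem 1, for every $c_0>0$ there is $c>0$ such that, a posteriori, either $k<n^{c_0}$ or $\|f-f_0\|_1\ge c\sqrt{k/n}$.*

**Example 1** (Random polygons). Define $\Lambda(t):=\int_0^1(f_0+t)^{-1}$. For $z\in\{0,1\}$, let $e_z:=|f_0'(z)|/k$ if $\beta>1$, and $e_z:=0$ otherwise.

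**Proposition 3.** *For polygons and $f_0\in H(\beta,L)$, with $0<\beta\le2$,*

$$D_k\le C\Big\{k^{-2\beta}\Lambda(k^{-\beta})+\sum_{z\in\{0,1\}}\frac{e_z^2}{k(f_0(z)+e_z)}\Big\},$$

*where $C$ depends only on $\beta$ and $L$, and $0/0=0$.*

Under the hypotheses of Theorem 1 of Scricciolo (2015), $\Lambda$ is bounded and $e_0=e_1=0$. That theorem is thus a special case of Theorem 1(i). The next result shows how far its hypotheses can be relaxed and what happens beyond. Write

$$\psi_{n,s}:=n^{-s/(2s+2)}(\log n)^{-1/(2s+2)}.$$

**Proposition 4.** *Let $\Pi$ be a polygon prior satisfying (C), and let $0<\beta\le2$.*

*(a) If $\beta\le1$, the posterior contracts at rate $\delta_n$ at every $f_0\in C^\beta$ with $\Lambda(t)=O(|\log t|^{2\beta+1})$ as $t\downarrow0$. For $\beta<1$, this is false with any larger exponent in place of $2\beta+1$.*

*(b) Let $f_0\in C^\beta$ be positive on $[0,1]$. If $\beta\le3/2$, or if $f_0'(0)=f_0'(1)=0$, the posterior contracts at rate $\delta_n$. In every other case, a posteriori,*

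$$\|f-f_0\|_1\asymp n^{-3/8}(\log n)^{-1/8},\qquad h(f,f_0)\asymp(n/\log n)^{-3/8}.$$

*(c) For $f_0(x)=6x(1-x)$, we have $\|f-f_0\|_1\asymp n^{-1/3}(\log n)^{-1/6}$ a posteriori.*

*(d) Uniformly over $H(\beta,L)$, we have $\|f-f_0\|_1\lesssim\psi_{n,\beta}$ a posteriori. For $L$ large enough, the reverse inequality holds along a sequence of densities in $H(\beta,L)$.*

*(e) For $L$ large enough, $\|f-f_0\|_1\gtrsim\delta_n$ a posteriori along a sequence of smooth densities in $H(\beta,L)$ with $f_0\ge1/2$ and $f_0'(0)=f_0'(1)=0$.*

Thus, for positive densities, boundary conditions can be dropped exactly when $\beta\le3/2$. By (e), the logarithm in $\delta_n$ is a feature of the prior.

For $\beta=2$, the hypotheses of Scricciolo (2015) force $f_0$ to be positive with $f_0'(0)=f_0'(1)=0$. At every such density other than the uniform one, the rescaled error has a deterministic limit.

**Theorem 2.** *Let $\Pi$ be a polygon prior with $\alpha_{j,k}=\alpha(A_{j,k})$, where $\alpha$ has a continuous positive density. Suppose that $\rho(k)>0$ for all $k$ and that $-\log\rho(k)/(k\log k)\to b\in[0,\infty)$. Let $f_0$ be positive and not uniform, with $f_0'$ Lipschitz and $f_0'(0)=f_0'(1)=0$. Put*

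$$I_0:=\int_0^1\frac{(f_0'')^2}{f_0},\qquad \kappa_0:=\Big(\frac{I_0}{72(3+b)}\Big)^{1/5},\qquad M_0:=\frac{\|f_0''\|_1}{18\sqrt3\,\kappa_0^2}.$$

*Then, for every $\varepsilon>0$,*

$$\mathbb E_0^n\Big[\Pi\Big(\Big|\frac{k}{(n/\log n)^{1/5}}-\kappa_0\Big|+\Big|\frac{\|f-f_0\|_1}{(n/\log n)^{-2/5}}-M_0\Big|>\varepsilon\ \Big|\ X^{(n)}\Big)\Big]\to0.$$

The ball of radius $M(n/\log n)^{-2/5}$ around $f_0$ therefore receives asymptotically all the posterior mass if $M>M_0$, and none if $M<M_0$. This closes the gap mentioned in Section 1.

**Example 2** (Random histograms and B-splines). For $\beta\le1$, Proposition 3 also holds for B-splines of any order. The rate $\delta_n$ of Proposition 1 in Scricciolo (2015), stated there for histograms and densities bounded away from zero, thus holds whenever $\Lambda(t)=O(|\log t|^{2\beta+1})$.

For $\beta\le r$ and positive $f_0$, spline approximation gives $D_k=O(k^{-2\beta})$. We recover the $L^1$-rate $\delta_n$ that follows from Shen and Ghosal (2015) for Poisson-type $\rho$. Condition (2) identifies all the other Hölder densities at which this rate holds.

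## 3. Final remarks

The posterior chooses $k$ by Kullback–Leibler approximation. This is sensitive to the zeros of $f_0$, as is Hellinger estimation in Birgé (1986), and to a poor fit at the endpoints. A region that contributes little to the $L^1$-error can then force a fine grid on the whole interval. The resulting spread $\sqrt{k/n}$ accounts for the slow rates in Proposition 4.

Our results concern the given priors, and do not compete with the logarithm-free rates that other priors attain at positive densities. The lower bounds are for the posterior distribution; we do not claim them for the Bayes' estimator. At a particular density, the posterior may also contract faster than $\delta_n$. For such rates, Theorem 1(ii) gives only a necessary condition.

## Appendix A. Auxiliary results

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line. They depend only on the prior and on the fixed quantities in the statement being proved. An event is *negligible* if its probability is $O(n^{-s})$ for every $s$. We write $\alpha_j$ for $\alpha_{j,k}$ and $\gamma:=\beta\wedge1$.

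**Splines.** The *cells* are the intervals $A_{j,k}$ for B-splines, and the $k+1$ intervals cut out by the nodes for polygons. Write $j\sim I$ if $\phi_j$ does not vanish identically in the interior of the cell $I$. For $y\in\mathbb R^d$, put $p_y:=\sum_jy_j\phi_j$, and let $\mathscr C_k:=\{p_y:y\ge0\}$. We use the following facts.

- (S1) $\phi_j\ge0$, $\sum_j\phi_j=1$ and $\|\phi_j\|_1\asymp1/k$. Each $\phi_j$ is supported on at most $r$ consecutive cells and is a polynomial of degree less than $r$ on each. The indices $j\sim I$ are at most $r$ consecutive integers.
- (S2) $\max_{j\sim I}|y_j|\le Ck\int_I|p_y|$ for all $y\in\mathbb R^d$.
- (S3) $\mathscr C_k\subset\mathscr C_{3k}$.
- (S4) For $f_0\in H(\beta,L)$ with $\beta\le r$, there is $q=p_{y^0}$ such that $|q-f_0|\le Ck^{-\beta}$, except possibly on the first and last cells. On every cell, $|y_j^0-f_0(x)|\le Ck^{-\gamma}$ for $x\in I$ and $j\sim I$.

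For polygons these are immediate, with $y_j^0=f_0(x_j)$; every node for $k$ is a node for $3k$. For B-splines they are standard, see de Boor (2001). Property (S2) is local linear independence, together with the fact that only finitely many knot configurations occur up to scaling. Property (S3) is positivity of knot insertion. The first bound in (S4) holds on all of $[0,1]$, and the second follows by applying (S2) to $q-f_0(x)$.

For a suitable $C$, the function $q+Ck^{-\gamma}$ belongs to $\mathscr C_k$, dominates $f_0$, and has integral $1+O(k^{-\gamma})$. Hence $D_k\le Ck^{-\gamma}$ and

$$\epsilon_n^2\le Cn^{-c_1}\quad\text{uniformly over }H(\beta,L),\text{ for some }c_1>0.\tag{A.1}$$

**Removing the normalization.** Put $\ell(p):=\sum_i\log p(X_i)-n\int p$ and $\nu(\mathrm dy):=\prod_jy_j^{\alpha_j-1}\mathrm dy_j$. Given $k$ and the data, draw $y\in(0,\infty)^d$ from the law proportional to $e^{\ell(p_y)}\nu(\mathrm dy)$, and let $S:=\int p_y$.

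The substitution $y_j\|\phi_j\|_1=Sw_j$ shows that $f=p_y/S$ has law $\Pi(\cdot\mid k,X^{(n)})$. It also shows that $S$ is independent of $f$ and gamma distributed, with shape $n+\sum_j\alpha_j$ and rate $n$. By the gamma tail bound, a posteriori on $\{k\le n\}$,

$$h(p_y,f)\le\|p_y-f\|_1=|S-1|\le\frac{\log n}{\sqrt n}+\frac{Ck}{n}.\tag{A.2}$$

**The denominator.** Let $R(p):=\prod_i(p/f_0)(X_i)$, $Z_k:=\int R\,\mathrm d\Pi_k$ and $Z:=\sum_k\rho(k)Z_k$. Then

$$Z\ge e^{-Ck\log n}\sup_{f\in\mathscr F_k}R(f),\qquad k\le n.\tag{A.3}$$

To see this, let $f$ have weights $\mathbf w$. Consider the weights $(1-1/n)\mathbf w+\mathbf v/n$, where $\mathbf v$ ranges over the points of the simplex with all $v_j\ge1/(2d)$. This set has volume $(2n)^{1-d}/(d-1)!$. On it, the Dirichlet density is at least $(c/k)^d(2dn)^{-B_2d}$, and the likelihood ratio is at least $R(f)/4$. The lower bound on $\rho(k)$ gives (A.3).

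**The empirical measure.** Let $\mathbb P_n$ be the empirical measure. For a cell $I$, put $\zeta_I:=\sup_J|\mathbb P_n(J)-P_0(J)|$, the supremum being over subintervals of $I$.

**Lemma A.1.** *Let $\|f_0\|_\infty\le L$ and $c_0>0$. Outside a negligible event, for all $n^{c_0}\le k\le n^{1-c_0}$,*

$$\max_I\zeta_I\le\frac{C\log n}{\sqrt{nk}},\qquad\sum_I\zeta_I^2\le\frac Cn.$$

**Proof.** Replace $n\mathbb P_n$ by a Poisson process with intensity $nf_0$. Conditioning on the total count being $n$ multiplies probabilities by at most $e\sqrt n$, so it suffices to treat this case.

With $\mu:=nL/k$, the variables $V_I:=n\zeta_I/(2\sqrt\mu)$ are independent. Bernstein's maximal inequality gives $\Pr(V_I>x)\le2e^{-x^2/4}$ for $x\le\sqrt\mu$. Hence $\max_IV_I\le\log n$ outside a negligible event.

The variables $V_I^2\wedge\log^2n$ have mean at most $8$. By Hoeffding's inequality, their sum exceeds $9(k+1)$ with probability at most $\exp(-2k/\log^4n)$. A union bound over $k$ concludes. ∎

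Finally, for a signed measure $\mu$ and a continuous $g$ of bounded variation on $I$, integration by parts gives

$$\Big|\int_Ig\,\mathrm d\mu\Big|\le\big(\sup_I|g|+\mathrm{Var}_I\,g\big)\sup_J|\mu(J)|.\tag{A.4}$$

## Appendix B. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Put $N:=n\eta_n^2$. Let $f_k^*\in\mathscr F_k$ attain $D_k$. It exists by lower semicontinuity, and $D_k\le\log L$ because $1\in\mathscr F_k$.

*The denominator.* Put $\tilde f_k:=(1-1/n)f_k^*+1/n$ and $Y:=\log(f_0/\tilde f_k)(X_1)$. Then $\tilde D_k:=\mathbb EY$ lies in $[D_k,D_k+2/n]$, and $Y\le T:=2\vee\log(Ln)$. The function $G(x):=e^{-x}-1+x$ satisfies $\mathbb EG(Y)\le\tilde D_k$.

For $x\le T$ and $|s|\le1/T$,

$$e^{sx}-1-sx\le2Ts^2G(x).$$

For $x<0$ this follows from the power series, and for $x\ge0$ from $G(x)\ge x^2/(2+x)$. Thus $\log\mathbb Ee^{s(Y-\tilde D_k)}\le2Ts^2\tilde D_k$. Take $s=\pm1/(4T)$. Outside an event of probability at most $2ne^{-N/(4T)}$,

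$$|\log R(\tilde f_k)+n\tilde D_k|\le n\tilde D_k/2+N\quad\text{for all }k\le n.\tag{B.1}$$

Applying (A.3) at a minimizer in (1) yields $Z\ge e^{-C_1N}$.

*Large dimensions.* Let $K:=\lceil M_1N/\log n\rceil$, with $M_1\ge1$. Under (C2),

$$\mathbb E_0^n\sum_{k\ge K}\rho(k)Z_k\le\sum_{k\ge K}\rho(k)\le e^{-cM_1N}.$$

Under (C1), let $\Omega$ be the event that the sample meets more than $K/(2L)$ of the bins $A_{j,K}$. A union of at most $K/(2L)$ bins has $P_0$-probability at most $1/2$. Therefore $P_0^n(\Omega^c)\le2^{K-n}$, which is negligible.

For $k\ge K$, the quantity $\mathbb E_0^n[1_\Omega Z_k]$ is at most the prior predictive probability of $\Omega$ in model $k$. Each $\phi_j$ meets at most $r+1$ of the bins. Thus $\Omega$ requires at least $t:=\lceil K/(2L(r+1))\rceil$ distinct mixture labels.

The labels follow a Pólya urn. Given the past, the $i$th label is new with probability at most $B_2/(B_2+i-1)$. The probability of at least $t$ distinct labels is therefore at most $(C\log n)^t/t!\le e^{-cM_1N}$.

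In both cases, Markov's inequality and the bound on $Z$ give $k<K$ a posteriori, for $M_1$ large enough.

*The approximation error.* Since $\mathscr F_k$ is convex, $\int f_0\log\{1+s(f/f_k^*-1)\}\le0$ for $f\in\mathscr F_k$ and $0<s<1$. Dividing by $s$ and letting $s\downarrow0$ gives $\int f_0f/f_k^*\le1$. Hence $\mathbb E_0^n[Z_k/R(f_k^*)]\le1$. Outside a negligible event,

$$\sum_k\rho(k)Z_k/R(f_k^*)\le e^N.$$

By (B.1), $R(f_k^*)\le4R(\tilde f_k)\le4e^{N-nD_k/2}$ for $k<K$. The posterior mass of $\{k<K,\ D_k>M_2\eta_n^2\}$ is then at most $4e^{(C_1+2-M_2/2)N}$. Take $M_2$ large.

*The Hellinger distance.* For $k<K$, round the weights of $f$ up to multiples of $n^{-2}$. This gives $f^+\ge f$ with $\int f^+\le1+1/n$. There are at most $e^{CM_1N}$ such functions.

If $h(f,f_0)\ge M_3\eta_n$, with $M_3\geq 1$, then $h(f^+,f_0)\ge M_3\eta_n/2$. Consequently $\mathbb E_0^n\sqrt{R(f^+)}\le e^{1/2-M_3^2N/8}$. For $M_3$ large, Markov's inequality and a union bound show that, outside a negligible event, $R(f)\le e^{-M_3^2N/8}$ for all these $f$. Division by $Z$ concludes. ∎

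**Proof of Proposition 2.** By Proposition 1 and (A.1), we may assume $n^{c_0}\le k\le n^{1-c}$. There is an interval of length at least $c$ on which $f_0\ge1/2$. By Lemma A.1, outside a negligible event, at least $ck$ cells contain at least $cn/k$ observations each.

Expand $\prod_ip_y(X_i)$ as a sum over allocations of the observations to basis functions. Given $k$ and the data, the law of $y$ is then a mixture of products of gamma laws. The shapes are $\alpha_j+n_j$ and the rates are $n\|\phi_j\|_1$, where $n_j$ is the number of observations allocated to $\phi_j$.

By (S1), every allocation of positive weight has at least $s:=\lceil ck\rceil$ indices with $n_j\ge cn/k$. The corresponding gamma densities are bounded by $C\sqrt{n/k}$.

By (S2), the set $\{y:\|p_y-f_0\|_1\le t\}$ has $\ell^1$-diameter at most $Ckt$. Projecting on those $s$ coordinates bounds its probability by

$$\frac{(Ckt\sqrt{n/k})^s}{s!}\le\big(C't\sqrt{n/k}\big)^s.$$

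For $t=(2C')^{-1}\sqrt{k/n}$, this equals $2^{-s}$. The right side of (A.2) is $o(\sqrt{k/n})$, so the assertion follows. ∎

## Appendix C. Proof of Theorem 1

Put $u:=u_n$, $N:=nu^2$ and $\tau:=1/\log n$. By (A.1) and $u\ge\delta_n$, we have $n^c\le N\le n^{1-c}$. Apply Proposition 1 with $\eta_n=u\sqrt{\log n}$, and use (A.2). For a constant $C_0$, a posteriori,

$$k\le C_0N,\qquad h^2(f,f_0)\vee h^2(p_y,f_0)\le C_0u^2/\tau,\qquad\|p_y-f\|_1\le u.\tag{C.1}$$

Suppose for now that $\tau N\le k\le C_0N$. Since $\tau N\ge(n/\log n)^{1/(2\beta+1)}$,

$$k^{-2\beta}+k/n\le Cu^2.\tag{C.2}$$

With $y^0$ as in (S4), define

$$\tilde\chi_j:=\min\Big\{\frac{y_j^0}{4L},\ \tau^2(j-r),\ \tau^2(d-r+1-j)\Big\},\qquad\chi_j:=\tilde\chi_j1_{\{\tilde\chi_j\ge\tau\}}.$$

Then $0\le\chi_j\le1/2$. The map announced in the introduction is

$$y_j':=(1-\chi_j)y_j+\chi_jy_j^0.$$

**Lemma C.1.** *Outside the negligible event of Lemma A.1, the following holds for all $\tau N\le k\le C_0N$ and all $y\in(0,\infty)^d$ with $h^2(p_y,f_0)\le C_0u^2/\tau$. The set $J(y):=\{j:\chi_j>0,\ y_j<y_j^0/2\}$ has at most $\tau k$ elements, and*

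$$\ell(p_{y'})-\ell(p_y)\ge cn\|p_y-f_0\|_1^2-CN.$$

**Proof.** Write $p=p_y$ and $p'=p_{y'}$.

*Step 1: local errors.* Call a cell $I$ *active* if $\chi_I:=\max_{j\sim I}\chi_j>0$. On the other cells, $p'=p$. The first and last cells are not active. All sums over $I$ below run over active cells.

By (S4), $\tilde\chi_j$ varies by at most $r\tau^2$ over $j\sim I$. Put $a_I:=\inf_If_0$. On an active cell,

$$a_I\ge\chi_I\ge\tau,$$

and $f_0$, $q$ and the $y_j^0$ with $j\sim I$ all equal $(1+o(1))a_I$, uniformly. Define

$$\theta_I:=\frac{\max_{j\sim I}|y_j-y_j^0|}{a_I},\qquad H_I:=\frac{a_I}{k}\min(\theta_I,\theta_I^2),\qquad\Delta:=\sum_j|y_j-y_j^0|\phi_j.$$

On $I$, we have $|p-q|\le\Delta\le\min(p+q,a_I\theta_I)$ and $ca_I\le p+q\le Ca_I(1+\theta_I)$. By (S2), $\int_I(p-q)^2\ge ca_I^2\theta_I^2/k$. Therefore

$$H_I\asymp\int_I\frac{(p-q)^2}{p+q}\asymp\int_I\frac{\Delta^2}{p+q}\asymp\int_I(\sqrt p-\sqrt q)^2.\tag{C.3}$$

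On active cells, $(\sqrt q-\sqrt{f_0})^2\le Ck^{-2\beta}/\tau$. Hence

$$\sum_IH_I\le Cu^2/\tau.\tag{C.4}$$

If $j\in J(y)$ and $j\sim I$, then $\theta_I\ge1/4$ and $H_I\ge\tau/(16k)$. Thus $|J(y)|\le Cku^2/\tau^2\le\tau k$.

*Step 2: a lower bound for the likelihood increment.* Put $g:=1-p/p'$, and let $Q$ be the measure with density $q$. Since $\log(p'/p)\ge g$ and $p'-p=p'g$,

$$\frac{\ell(p')-\ell(p)}n\ge\sum_I(T_I+W_I),$$

where

$$T_I:=\int_I(q-p')g,\qquad W_I:=\int_Ig\,\mathrm d(\mathbb P_n-Q).$$

From $p'\ge(1-\chi_I)p$ we get $-2\chi_I\le g\le1$ on $I$. If $\theta_I\le1/2$, then $p'\ge a_I/3$, and so $|g|\le3\chi_I\theta_I$.

*Step 3: the terms $T_I$.* We claim that

$$T_I\ge c_2\chi_IH_I-C\tau H_I\tag{C.5}$$

for some $c_2>0$.

Suppose first that $\chi_j>0$ for all $j\sim I$. Then $\tau(p+q)\le p'\le p+q$ on $I$. Moreover, for a function $e$ with $|e|\le r\tau^2\Delta$,

$$p'-p=\chi_I(q-p)+e,\qquad q-p'=(1-\chi_I)(q-p)-e.$$

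It follows that $(q-p')(p'-p)\ge\frac12\chi_I(q-p)^2-C\tau^2\Delta^2$. Dividing by $p'$ and using (C.3) gives (C.5).

Suppose next that $\chi_j=0$ for some $j\sim I$. Then $\chi_I\le2\tau$, so it suffices to show that $T_I\ge-C\chi_IH_I$. If $\theta_I\le1/2$, this follows from $|q-p'|\le a_I\theta_I$ and $|g|\le3\chi_I\theta_I$. If $\theta_I>1/2$, use $g\ge-2\chi_I$ and $p'-p\le\chi_Iq$ to obtain

$$T_I=\int_I\{qg-(p'-p)\}\ge-3\chi_I\int_Iq\ge-C\chi_IH_I.$$

*Step 4: the terms $W_I$.* On $I$, the function $g$ is a ratio of polynomials of degree less than $r$, with a positive denominator. It has at most $2r$ monotone pieces. By (A.4) and (S4),

$$|W_I|\le C\xi_I\sup_I|g|,\qquad\xi_I:=\zeta_I+k^{-1-\beta}.$$

If $\theta_I>1/2$, Lemma A.1 gives $|W_I|\le C\xi_I\le\tau^2/k\le4\tau H_I$. If $\theta_I\le1/2$, then, using $\chi_I\le a_I$,

$$|W_I|\le C\chi_I\theta_I\xi_I\le\frac{c_2}2\chi_IH_I+Ck\xi_I^2.$$

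By Lemma A.1 and (C.2), $k\sum_I\xi_I^2\le Cu^2$. Together with (C.4) and (C.5), this yields

$$\frac{\ell(p')-\ell(p)}n\ge\frac{c_2}2\sum_I\chi_IH_I-Cu^2.\tag{C.6}$$

*Step 5: passage to $L^1$.* Let $U$ be the union of the cells having an index $j\sim I$ with $\chi_j=y_j^0/(4L)>0$. These cells are active and satisfy $a_I\le C\chi_I$. Any other cell either satisfies $f_0\le C\tau$, or is among the first or last $C\tau^{-2}$ cells. Hence $P_0(U^c)\le C\tau$.

For $v,w\ge0$,

$$|v-w|\le(\sqrt v-\sqrt w)^2+2\sqrt w\,|\sqrt v-\sqrt w|.$$

By the Cauchy–Schwarz inequality, (C.3) and (C.4),

$$\int_{U^c}|p-f_0|\le h^2(p,f_0)+2P_0(U^c)^{1/2}h(p,f_0)\le Cu,$$

$$\int_U|p-q|\le Cu^2/\tau+C\Big(\sum_I\chi_IH_I\Big)^{1/2}.$$

Also $\int_U|q-f_0|\le Cu$. Thus $\|p-f_0\|_1^2\le C\sum_I\chi_IH_I+Cu^2$, and (C.6) proves the lemma. ∎

**Proof of part (i).** We work on (C.1) and distinguish two ranges of $k$.

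*The range $k<\tau N$.* Choose $k'=3^lk\in[\tau N,3\tau N)$. By (S3), $f\in\mathscr C_{k'}$. Its coefficients there are almost surely positive, because $f$ minus a small positive constant belongs to $\mathscr C_k$.

Suppose that $\|f-f_0\|_1>Mu$. Lemma C.1 gives $p'\in\mathscr C_{k'}$ with $\ell(p')\ge\ell(f)+(cM^2-C)N$. Normalizing $p'$ does not decrease $\ell$. By (A.3) and $k'\log n\le3N$,

$$R(f)/Z\le e^{-(cM^2-C)N}.$$

Integration against the prior gives the same bound for the posterior mass of these $f$.

*The range $\tau N\le k\le C_0N$.* Fix $k$ and a set $J$ of indices. Let

$$E_J:=\{y:\ h^2(p_y,f_0)\le C_0u^2/\tau,\ \|p_y-f_0\|_1>Mu,\ J(y)=J\}.$$

This set is empty unless $|J|\le\tau k$. Obtain $y''$ from $y'$ by adding independent uniform variables on $[0,1/n]$ to the coordinates in $J$. Since $p_{y'}\le p_{y''}\le p_{y'}+1/n$, we have $\ell(p_{y''})\ge\ell(p_{y'})-1$.

The set $\{y:J(y)=J\}$ is a product set, and the randomized map $y\mapsto y''$ acts coordinatewise. We compare the image of $\nu$, restricted to this set, with $\nu$ itself.

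- If $\chi_j=0$, the coordinate is unchanged.
- If $\chi_j>0$ and $j\notin J$, then $y_j'/y_j\in[1/2,2]$ and $\mathrm dy_j'/\mathrm dy_j\ge1/2$. The density ratio is at most $C$.
- If $j\in J$, the original mass is at most $L^{\alpha_j}/\alpha_j\le Ck$. Its image has Lebesgue density at most $Ckn$ and is supported in $[\tau^2,3L]$. There $x^{\alpha_j-1}\ge1/n$, so the density ratio is at most $n^4$.

The image measure is thus at most $C^dn^{4\tau k}\nu\le e^{Ck}\nu$. By Lemma C.1,

$$\int_{E_J}e^{\ell(p_y)}\nu(\mathrm dy)\le e^{1-(cM^2-C)N+Ck}\int e^{\ell(p_y)}\nu(\mathrm dy).$$

Sum over the at most $2^d$ sets $J$. Since $k\le C_0N$, the posterior probability of $\bigcup_JE_J$ given $k$ is at most $e^{-N}$ for $M$ large.

Combining the two ranges with (C.1), we get $\|f-f_0\|_1\le(M+1)u$ a posteriori. The bound for $\hat f_n$ follows from Jensen's inequality and $\|f-f_0\|_1\le2$. ∎

**Proof of part (ii).** Put $s_n:=t_n^2\log n$. Apply Proposition 1 with $\eta_n^2=\epsilon_n^2+s_n$, and Proposition 2 with $c_0<1-2\sigma$. Their conclusions and the inequality $\|f-f_0\|_1\le Mt_n$ hold together with probability tending to one. Hence, for every large $n$, there exists $k$ with

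$$k\le Cnt_n^2,\qquad D_k\le C(\epsilon_n^2+s_n).$$

Use this at sample size $mn$, for an integer $m\ge2$, and insert the resulting $k$ in (1). With $C$ independent of $m$,

$$\epsilon_n^2\le C\epsilon_{mn}^2+2Cm\,s_{mn}.$$

Fix $m$ so large that $Cm^{-c_1}<1$ and $4Cm^{-2\sigma}\le1$. Then $Cs_{mn}\le s_n/2$ for large $n$. Iterating $l$ times gives

$$\epsilon_n^2\le C^l\epsilon_{m^ln}^2+2m\,s_n.$$

By (A.1), the first term tends to zero as $l\to\infty$. ∎

**Proof of part (iii).** By (i) and (ii), the rate $\delta_n$ holds if and only if $\epsilon_n^2=O(\delta_n^2\log n)$. Put $K_n:=n\delta_n^2$. By (1), this means that, for some $C$ and all large $n$,

$$\min_{j\le CK_n}D_j\le C\delta_n^2\log n.$$

Now $\delta_n^2\log n\asymp K_n^{-2\beta}(\log K_n)^{2\beta+1}$, while $K_n\to\infty$ and $K_{n+1}/K_n\to1$. The last condition is therefore equivalent to (2). ∎

## Appendix D. Proofs of Propositions 3 and 4

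**Proof of Proposition 3.** Put $E:=k^{-\beta}+e_0\phi_1+e_1\phi_k$. The interpolating polygon $q$ satisfies $|q-f_0|\le C_2E$ on $[0,1]$. Then $p:=q+(C_2+1)E$ belongs to $\mathscr C_k$, and $E\le p-f_0\le CE$. Using $\log x\le x-1$ twice,

$$D_k\le\int f_0\log\frac{f_0}p+\log\int p\le\int\frac{(p-f_0)^2}p\le C\int\frac{k^{-2\beta}+e_0^2\phi_1^2+e_1^2\phi_k^2}{f_0+E}.$$

The first term contributes at most $Ck^{-2\beta}\Lambda(k^{-\beta})$.

On the support of $\phi_1$, we have $f_0(0)\le f_0+C(e_0+k^{-\beta})$. Hence $(f_0(0)+e_0)\phi_1\le C(f_0+E)$. Since $\int\phi_1=1/k$, this bounds the second term as required. The third is symmetric.

For B-splines and $\beta\le1$, the same proof applies with $E=k^{-\beta}$. The $j$th coefficient of $q$ is then the value of $f_0$ at any point of the support of $\phi_j$. ∎

**Proof of Proposition 4.** We use the following observation. Suppose that $D_k\le Ck^{-s}$ for all $k$, and put $k_n:=(n/\log n)^{1/(s+1)}$. Then $\epsilon_n^2\lesssim k_n^{-s}$ and $\epsilon_n/\sqrt{\log n}\lesssim\sqrt{k_n/n}=\psi_{n,s}$. By Proposition 1, a posteriori,

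$$k\le C_3k_n,\qquad D_k+h^2(f,f_0)\le C_3k_n^{-s}.\tag{D.1}$$

If $s<2\beta$, Theorem 1(i) gives $\|f-f_0\|_1\lesssim\psi_{n,s}$. If (D.1) forces $k\gtrsim k_n$, Proposition 2 gives the reverse inequality. Recall also that $D_k\ge\inf_{f\in\mathscr F_k}h^2(f,f_0)$.

(a) The first assertion follows from Proposition 3 and (2).

For the second, let $\beta<1$ and $s>2\beta+1$. For each $l=2^i$, $i\ge i_0$, take a block of $n_l:=\lceil2^{l(1-\beta)}l^s\rceil$ consecutive intervals of length $2^{-l}$. For $i_0$ large, the blocks have total length below $1/2$. Place them side by side, and regard the rest of $[0,1]$ as one more interval. On each interval, let $f_0$ be the $\beta$th power of the distance to its endpoints, times a common normalizing constant. Then $f_0\in C^\beta$ and

$$\Lambda(t)\le C+C\sum_ll^s\min(1,2^{-l\beta}/t)=O(|\log t|^s).$$

If $k\le2^{l-3}$, every polygon in $\mathscr F_k$ is linear on at least half of the intervals of block $l$. By scaling, each of these contributes at least $c2^{-l(1+\beta)}$ to the squared Hellinger distance. Thus $\min_{k\le2^{l-3}}D_k\ge c2^{-2l\beta}l^s$, and (2) fails.

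(b) Proposition 3 gives $D_k\lesssim k^{-2\beta}+k^{-3}$, without the last term if $f_0'(0)=f_0'(1)=0$. This proves the first assertion.

Otherwise $\beta>3/2$ and, say, $f_0'(0)\ne0$. Polygons are constant on $[0,1/(2k)]$. Therefore, for all $k$ and $f\in\mathscr F_k$,

$$h^2(f,f_0)\ge\inf_{v\in\mathbb R}\int_0^{1/(2k)}(\sqrt{f_0}-v)^2\ge ck^{-3}.\tag{D.2}$$

By (D.1) with $s=3$, we get $k\asymp k_n$ and $h^2(f,f_0)\asymp k_n^{-3}$ a posteriori. Both assertions follow.

(c) Take $\beta=2$. Proposition 3 gives $D_k\lesssim k^{-2}$, and the infimum in (D.2) is of order $k^{-2}$. Apply the observation with $s=2$.

(d) Since $\Lambda(t)\le1/t$, Proposition 3 gives $D_k\le Ck^{-\beta}$ uniformly over $H(\beta,L)$. The upper bound follows with $s=\beta$.

For the lower bound, fix a smooth density $g_0$ supported in $(0,1/2)$. For an integer $m$, put

$$f_0(x)=(1-m^{-\beta}/4)g_0(x)+m^{-\beta}\sin^2(2\pi mx)1_{[1/2,1]}(x).$$

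These densities belong to a common class $H(\beta,L)$. If $k\le m/2$, a polygon is linear on at least half of the $m$ humps in $[1/2,1]$. Scaling gives $D_k\ge cm^{-\beta}$. Take $m=\lfloor c'k_n\rfloor$ with $c'$ small. Then (D.1) forces $k>m/2$, as required.

(e) Let $f_0(x)=1+\frac12m^{-\beta}\cos(2\pi mx)$. By Proposition 3, (D.1) holds with $s=2\beta$ and $C_3$ independent of $m$. Take $m=\lceil2C_3k_n\rceil$. A posteriori, $f$ is linear on at least half of the $m$ periods. By scaling, $\|f-f_0\|_1\ge cm^{-\beta}\gtrsim\delta_n$. ∎

## Appendix E. Proof of Theorem 2

**Proof.** Condition (C) holds through (C1). Put $k_n:=(n/\log n)^{1/5}$, so that $\delta_n=k_n^{-2}$, and let $N:=n\delta_n^2=k_n\log n$. Note that $I_0>0$. The interpolating polygon $q$ now satisfies $\|q-f_0\|_\infty\le Ck^{-2}$.

*Step 1: the approximation error.* On an interior cell $I$, let $t\in[0,1]$ be the affine local coordinate, and let $s_I$ be the mean of $f_0''$. Define

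$$E_k:=\frac{s_I}{2k^2}\Big(t^2-t+\frac16\Big),$$

with $E_k=0$ on the two end cells. Let $q_k^*$ be the polygon with heights $f_0(x_j)-(12k)^{-1}\int_{A_{j,k}}f_0''$.

By the integral form of the interpolation error, $f_0-q$ differs from $s_I(t^2-t)/(2k^2)$ on $I$ by at most $k^{-1}\int_I|f_0''-s_I|$. The step function with values $s_I$ and the polygon $12k^2(q-q_k^*)$ both converge to $f_0''$ in $L^2$. The end cells have total length $1/k$ and carry an error $O(k^{-2})$. Thus

$$\|f_0-q_k^*-E_k\|_2=o(k^{-2}).\tag{E.1}$$

On $[0,1]$, the polynomial $t^2-t+1/6$ is orthogonal to linear functions. Its square has integral $1/180$, and its absolute value has integral $1/(9\sqrt3)$. Consequently,

$$\int\frac{E_k^2}{f_0}\sim\frac{I_0}{720k^4},\qquad\|E_k\|_1\sim\frac{\|f_0''\|_1}{18\sqrt3\,k^2}.\tag{E.2}$$

Replace the weight $1/f_0$ by a constant on each cell, which costs a factor $1+o(1)$. Orthogonality and (E.1) then give, uniformly over $p\in\mathscr C_k$ as $k\to\infty$,

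$$\int\frac{(p-f_0)^2}{f_0}=(1+o(1))\Big\{\frac{I_0}{720k^4}+\int\frac{(p-q_k^*)^2}{f_0}\Big\}.\tag{E.3}$$

*Step 2: localization.* By Propositions 1 and 3 and (A.2), a posteriori,

$$k\le Ck_n,\qquad D_k+h^2(p_y,f_0)\le C\delta_n^2.$$

A continuously differentiable polygon is constant, so $D_k>0$ for each $k$. These inequalities therefore force $k\to\infty$.

Since $f_0$ is positive, (C.3) holds on every cell for large $k$. It gives $\min(\theta_I,\theta_I^2)\le Ck(\delta_n^2+k^{-4})\to0$. Hence $\|p_y-f_0\|_\infty\to0$, and $h^2(p_y,f_0)\sim\frac14\int(p_y-f_0)^2/f_0$. By (E.3), the posterior concentrates on

$$\mathcal A:=\{(k,y):\ ck_n\le k\le Ck_n,\ \|p_y-q_k^*\|_2\le C\delta_n\}.$$

We may assume that $c<\kappa_0<C$.

*Step 3: the likelihood.* On $\mathcal A$, property (S2) gives $\sum_I\theta_I^2\le Ck\delta_n^2\to0$, the sum now being over all cells. On a cell, $|p_y-f_0|\le C(\theta_I+k^{-2})$ and $|(p_y-f_0)'|\le Ck(\theta_I+k^{-2})$. The supremum norm and the variation of $\log(p_y/f_0)$ on $I$ are thus at most $C(\theta_I+k^{-2})$.

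By (A.4), Lemma A.1 and the Cauchy–Schwarz inequality, outside a negligible event,

$$n\Big|\int\log\frac{p_y}{f_0}\,\mathrm d(\mathbb P_n-P_0)\Big|\le C\sqrt{nk}\,\delta_n=o(N).$$

Taylor's formula and (E.3) yield, uniformly on $\mathcal A$,

$$\ell(p_y)-\ell(f_0)=-\frac{nI_0}{1440k^4}-\frac n2\int\frac{(p_y-q_k^*)^2}{f_0}+o(N).\tag{E.4}$$

*Step 4: the prior.* The sum $\sum_j\alpha_j$ does not depend on $k$. The joint posterior density of $(k,y)$ is therefore proportional to

$$e^{\ell(p_y)-\ell(f_0)}\,\rho(k)\prod_{j=1}^k\frac{k^{-\alpha_j}y_j^{\alpha_j-1}}{\Gamma(\alpha_j)}.\tag{E.5}$$

On $\mathcal A$, we have $y_j\asymp1$ and $\Gamma(\alpha_j)\asymp k$. The product is thus $k^{-k}e^{O(k)}$.

By (S1) and (S2), $\|p_y\|_2^2\asymp k^{-1}\sum_jy_j^2$ for real $y$. For fixed $v>0$ and $k\asymp k_n$, the set $\{y:\|p_y-q_k^*\|_2\le v\delta_n\}$ consequently lies in $(0,\infty)^k$. Its volume is $\delta_n^ke^{O(k)}=k^{-2k}e^{O(k)}$.

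With $x:=k/k_n$, these two factors and $\rho(k)$ together contribute $\exp\{-(3+b)xN/5+o(N)\}$. Define

$$\Phi(x):=\frac{I_0}{1440x^4}+\frac{3+b}5x.$$

Its unique minimizer on $(0,\infty)$ is $\kappa_0$.

Fix $\varepsilon>0$. By (E.4), the integral of (E.5) over the part of $\mathcal A$ where $|x-\kappa_0|>\varepsilon$ or $\|p_y-q_k^*\|_2>\varepsilon\delta_n$ is at most

$$\exp\{-(\Phi(\kappa_0)+c_\varepsilon+o(1))N\}$$

for some $c_\varepsilon>0$. On the other hand, take $k=\lceil\kappa_0k_n\rceil$ and the ball of radius $v\delta_n$. For every small fixed $v>0$, the total integral is at least

$$\exp\{-(\Phi(\kappa_0)+Cv^2+o(1))N\}.$$

Choose $v$ with $Cv^2<c_\varepsilon$. It follows that $k/k_n\to\kappa_0$ and $\|p_y-q_k^*\|_2/\delta_n\to0$ in expected posterior probability. By (A.2), (E.1) and (E.2), in the same sense,

$$\|f-f_0\|_1=\|E_k\|_1+o(\delta_n)=(M_0+o(1))\delta_n.\qquad∎$$
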